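# A Necessary and Sufficient Condition for Estimating Parameters of the Marginal Density of Stationary Ergodic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which parameters of the marginal density of a stationary process can be estimated consistently when nothing is known about the dependence except ergodicity. The class of densities is arbitrary, the parameter takes values in a complete separable metric space, and time is discrete, or continuous with jumps allowed. A consistent estimator exists if and only if the parameter extends to all densities so as to be continuous at each member of the class, in the topology defined by integrals of integrable functions. In that case a fixed function of the occupation measure is strongly consistent. We also characterize the alternatives against which a given marginal density can be tested. The applications include the exact smoothness threshold for estimating partial derivatives over Besov balls, and conditions for the existence of mode estimators and confidence sets. Finally, we show that smooth conditional densities, without bounds on their derivatives, do not suffice for the consistent estimation of any derivative of positive order.

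**Keywords:** density estimation; density derivatives; stationarity; ergodicity; universal consistency; wavelet-based estimators; mode

**MSC:** 62G07; 62G20; 62M09; 60G10; 37A50

## 1. Introduction

Mixing rates are hard to verify and fail in many models, so there is lasting interest in nonparametric methods that rely on ergodicity instead. Didi and Bouzebda [1] pursue this aim for the partial derivatives of a multivariate density in continuous time. They use linear wavelet estimators, and they also discuss confidence intervals, the mode and integral functionals. Like the earlier results of [2,3], their analysis combines ergodicity with hypotheses on the conditional densities given the past. The question underlying this work is what ergodicity itself allows one to estimate.

Answers are known for particular problems. Kernel estimators are not consistent for all ergodic sequences [4]. Adams and Nobel [5] proved that no density estimator is, and Nobel [6] did the same for regression. On the other hand, a known bound on the variation of the density restores consistency [7]. There are general results on testing between families of ergodic processes [8,9], on isomorphism invariants [10], and on uniform laws of large numbers [11]. For independent data, Le Cam and Schwartz [12] characterized the estimable parameters, and Dembo and Peres [13] gave a topological criterion for testing. We know of no corresponding characterization for parameters of the marginal density of an ergodic process.

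We give one here. Birkhoff's theorem states that the time average of each integrable function converges. Theorem 1 is a converse: for any class of densities, every parameter that can be estimated under ergodicity alone has an estimator whose consistency follows from Birkhoff's theorem and continuity. In particular, if some estimator is consistent in probability, then another is strongly consistent and depends only on the occupation measure. Theorem 2 is the corresponding result for goodness-of-fit tests of any asymptotic level below one.

The theorem of [5], and that of [7] as applied to ergodic sequences, are special cases. For partial derivatives we find that a Besov ball of known radius suffices exactly when the relevant embedding is compact, and that membership of a Besov space never suffices. Theorem 3 shows that the difficulty with derivatives persists under the conditional density hypotheses of [1].

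Several ingredients have antecedents. The genericity of ergodic laws goes back to Parthasarathy [14]. Countable unions of measurable rectangles serve as open sets in [15]. Lemma 1 is a duality of the kind known between Fuglede's modulus and plans [16]. The conclusion recalls Bakushinskii's theorem [17] on inverse problems with unknown noise level, and the absence of rates for ergodic averages is classical [18].

Section 2 gives the background and Section 3 the main results. Section 4 discusses the hypotheses and confidence sets, and Section 5 treats the mode. Section 6 contains concluding remarks. All proofs are in Section 7.

### Notation

We write $\nu(g)=\int g\,d\nu$. The set $\mathcal P$ of Borel probability measures on $\mathbb R^d$ carries the $\sigma$-field generated by the maps $\nu\mapsto\nu(A)$. We fix a $\sigma$-finite measure $\lambda$ and put $\mathcal D=\{\nu\in\mathcal P:\nu\ll\lambda\}$. Elements of $\mathcal D$ are identified with their densities. In statements about derivatives, modes or shifts, $\lambda$ is Lebesgue measure.

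## 2. Mathematical Background

### 2.1. Linear Wavelet Estimator

The occupation measure of a process $(X_t)_{t\ge0}$ is
$$\mu_T=\frac1T\int_0^T\delta_{X_t}\,dt .$$
Let $\beta$ be a multi-index, and let $e_1,e_2,\dots$ be an orthonormal basis of $L_2(\mathbb R^d)$ consisting of compactly supported wavelets of class $C^{|\beta|}$. If the marginal density $f$ satisfies $\partial^\beta f\in L_2$, the coefficient $a_j=\langle\partial^\beta f,e_j\rangle$ is estimated by
$$\hat a_j=(-1)^{|\beta|}\mu_T(\partial^\beta e_j).$$
The linear estimator keeps these coefficients up to a resolution level that depends on $T$.

### 2.2. Besov Spaces

Let $s>0$ and $1\le p,q,r\le\infty$, and let $D$ be a closed ball. We write $\|\cdot\|_{s,p,q}$ for the norm of the Besov space $\mathbf B_{s,p,q}(\mathbb R^d)$, and we read $L_\infty(D)$ as $C(D)$. We use two standard facts [19].

**(B.1)** If $s-|\beta|>d(1/p-1/r)_+$, then $f\mapsto\partial^\beta f|_D$ is a compact operator from $\mathbf B_{s,p,q}$ to $L_r(D)$.

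**(B.2)** For $\psi\in C_c^\infty$, $h\le1\le k$ and $\mathbf e=(1,\dots,1)$,
$$\|\psi(\cdot/h)\|_{s,p,q}\le Ch^{d/p-s},\qquad \|x\mapsto\psi(x)\sin(k\,\mathbf e\cdot x)\|_{s,p,q}\le Ck^s .$$

### 2.3. The Birkhoff Topology

**Definition 1.** The *Birkhoff topology* on $\mathcal P$ has as basic neighborhoods of $\mu$ the sets
$$\{\nu\in\mathcal P:\ |\nu(g_j)-\mu(g_j)|<\eta,\ j=1,\dots,k\},\tag{1}$$
where $\eta>0$ and the $g_j:\mathbb R^d\to[0,\infty]$ are Borel functions with $\mu(g_j)<\infty$.

If $X$ is stationary and ergodic with marginal $\mu$, then for each set (1), almost surely $\mu_T$ eventually remains in it.

This topology is finer than the weak topology. Replacing $<$ by $\le$ in (1) gives a closed set, as one sees by truncating $g_j$ when $\nu(g_j)=\infty$. Approximation in $L_1(\mu)$ by bounded continuous functions shows that
$$\nu_k\le C\mu\ \text{ and }\ \nu_k\to\mu\text{ weakly}\quad\Longrightarrow\quad\nu_k\to\mu\text{ in the Birkhoff topology.}\tag{2}$$

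## 3. Assumptions and Main Results

**(A.1)** The model $\mathcal F$ is a nonempty subset of $\mathcal D$.

**(A.2)** The parameter is a map $\Phi$ from $\mathcal F$ to a complete separable metric space $(\Theta,\rho)$.

**(A.3)** The process $X$ is strictly stationary and ergodic, with càdlàg paths.

No measurability is required of $\mathcal F$ or $\Phi$. An estimator $\hat\Phi_T$ is a measurable function of $(X_t)_{0\le t\le T}$. It is *consistent* if $\hat\Phi_T\to\Phi(\mu)$ in probability for every process satisfying (A.3) with marginal $\mu\in\mathcal F$. We call $\Phi$ *estimable* if a consistent estimator exists.

**Theorem 1.** *Under (A.1) and (A.2), the following are equivalent.*

*(a) $\Phi$ is estimable.*

*(b) There is a measurable map $\tilde\Phi:\mathcal P\to\Theta$ such that $\tilde\Phi(\mu_T)\to\Phi(\mu)$ almost surely, for every process satisfying (A.3) with marginal $\mu\in\mathcal F$.*

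*(c) $\Phi$ has an extension to $\mathcal D$, not necessarily measurable, that is Birkhoff continuous at every point of $\mathcal F$.*

*(d) There is a countable family of Birkhoff closed subsets of $\mathcal D$ with this property: for every $\mu\in\mathcal F$ and $\varepsilon>0$, some member $C$ is a Birkhoff neighborhood of $\mu$ in $\mathcal D$ and satisfies $\operatorname{diam}\Phi(C\cap\mathcal F)\le\varepsilon$.*

**Theorem 2.** *Let $\mu\in\mathcal D$ and $B\subset\mathcal D$. For processes satisfying (A.3), the following are equivalent.*

*(a) For some $\alpha<1$ there are tests whose rejection probability has upper limit at most $\alpha$ whenever the marginal is $\mu$, and tends to $1$ whenever the marginal is in $B$.*

*(b) Some set of the form (1) is disjoint from $B$.*

*In that case the test that rejects when $\max_j|\mu_T(g_j)-\mu(g_j)|>\eta/2$ is almost surely correct for all large $T$.*

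Both theorems also hold for stationary ergodic sequences, with the empirical measure in place of $\mu_T$. The criterion often takes a simpler form.

**Corollary 1.** *Assume (A.1) and (A.2).*

*(i) For $\Phi$ to be estimable, Birkhoff continuity on $\mathcal F$ is necessary, and weak continuity on $\mathcal F$ is sufficient.*

*(ii) If $\mathcal F$ is countable, then $\Phi$ is estimable if and only if it is Birkhoff continuous.*

*(iii) Suppose that for each $f\in\mathcal F$ there is a constant $C_f$ with $f'\le C_ff$ for all $f'\in\mathcal F$. Then $\Phi$ is estimable if and only if it is weakly continuous.*

For instance, (iii) applied to the densities $1$ and $1+\frac12\sin(2\pi kx)$, $k\ge1$, on $[0,1]$ gives the theorem of [5]. For derivatives we obtain an exact threshold.

**Corollary 2.** *Let $0<M\le\infty$, and let $\mathcal F_M$ be the set of $C^\infty$ densities $f\in\mathbf B_{s,p,q}$ with $\|f\|_{s,p,q}\le M$. Assume that some $f_0\in\mathcal F_M$ is positive on $D$ and has norm less than $M$. Then $\partial^\beta f|_D$ is estimable in $L_r(D)$ over $\mathcal F_M$ if and only if*
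$$M<\infty\qquad\text{and}\qquad s-|\beta|>d\,(1/p-1/r)_+ .$$

For the quadratic loss, the whole difficulty lies in one real number.

**Proposition 1.** *Suppose that $\partial^\beta f\in L_2(\mathbb R^d)$ for all $f\in\mathcal F$. Then $\partial^\beta f$ is estimable in $L_2(\mathbb R^d)$ if and only if $\|\partial^\beta f\|_2$ is estimable. If $\hat N\ge0$ is strongly consistent for this norm, then $\sum_j\hat b_je_j$ is strongly consistent for $\partial^\beta f$, where*
$$\hat b_j=\operatorname{sign}(\hat a_j)\min\Big\{|\hat a_j|,\ \Big(\hat N^2-\sum_{i<j}\hat b_i^2\Big)^{1/2}\Big\}.$$

## 4. Comments on Hypotheses

**Remark 1.** Unbounded functions are needed in (1). Let $\gamma_\theta$ be the law $\mathcal N(\theta,I_d)$, and put
$$g(x)=e^{|x|^2/2}(1+|x|)^{-d-1}.\tag{3}$$
Then $\gamma_0(g)<\infty$, while $\gamma_\theta(g)=\infty$ for $\theta\ne0$. Thus $\theta=0$ can be tested against $\theta\ne0$ under ergodicity alone.

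**Remark 2.** Condition (c) cannot be replaced by continuity on $\mathcal F$. By Remark 1, the Gaussian shift family is discrete in the Birkhoff topology. Yet $\mathbb 1_{\mathbb Q^d}(\theta)$ cannot be estimated even from independent data, because it is not a pointwise limit of continuous functions of $\theta$.

**Remark 3.** In continuous time, the necessity proofs use only processes that are mixing in the sense of ergodic theory. Theorems 1 and 2 therefore remain true if ergodicity in (A.3) is replaced by weak mixing, or by mixing in that sense.

### 4.1. Smooth Conditional Densities

Let $f_t$ be the conditional density of $X_t$ given $\sigma(X_u:0\le u<t-1)$. Let $\mathcal E$ be the class of absolutely regular processes satisfying (A.3) such that:

- $f\in C_c^\infty$, and for each $t$, almost surely $f_t$ exists and belongs to $C_c^\infty$;
- $\sup_y\big|T^{-1}\int_0^Tf_t(y)\,dt-f(y)\big|\to0$ almost surely and in $L^2$.

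These are strong forms of conditions (C.1)–(C.4) of [1], with $\delta=1$.

**Theorem 3.** *Let $|\beta|\ge1$ and $x\in\mathbb R^d$. No estimator converges in probability to $\partial^\beta f(x)$ for every process in $\mathcal E$. The same holds for $\partial^\beta f|_D$ in $L_2(D)$.*

Consequently, for derivatives of positive order, the error bound in Theorem 1 of [1] needs a further hypothesis.

### 4.2. Confidence Intervals

**Corollary 3.** *Assume (A.1) and (A.2), and let $\mu\in\mathcal F$ lie in the Birkhoff closure of $\{\nu\in\mathcal F:\Phi(\nu)\ne\Phi(\mu)\}$. Let $\hat\Phi_T$ be consistent, and let the statistic $\hat r_T\ge0$ tend to zero in probability throughout the model. Then*
$$\inf\ \liminf_{T\to\infty}\ \mathbb P\big(\rho(\hat\Phi_T,\Phi(\mu))\le\hat r_T\big)=0,$$
*where the infimum is over the processes satisfying (A.3) with marginal $\mu$. In particular, there is no deterministic $r_T\to0$ such that the error is $O_{\mathbb P}(r_T)$ for each of these processes.*

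This applies to $\partial^\beta f(x)$ at $f_0\in\mathcal F_M$, for $x$ in the interior of $D$. Indeed, by (2), $f_0+t\psi\to f_0$ as $t\to0$ when $\psi\in C_c^\infty$ is supported in $D$ and has integral zero, and we may take $\partial^\beta\psi(x)\neq0$.

## 5. Application to Multivariate Mode Estimation

The mode of a continuous density with a unique maximizer is that maximizer.

**Corollary 4.** *The following hold under (A.3).*

*(i) The mode is estimable over every uniformly equicontinuous class of densities with a unique maximizer.*

*(ii) The mode is not estimable over the class of $C_c^\infty$ densities with a unique maximizer at which the Hessian is nonsingular.*

*(iii) In the Gaussian shift family, with $g$ as in (3), put*
$$I_T=\{\theta:\ \mu_T(g(\cdot-\theta))\le2\gamma_0(g)\}.$$
*Almost surely, $I_T$ contains the true mode for all large $T$, and its diameter tends to zero.*

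*(iv) In the shift family of a positive density with a unique maximizer and a Lipschitz logarithm, the conclusion of Corollary 3 holds for the mode at every member of the family.*

Thus ergodicity alone permits shrinking confidence sets for a Gaussian location parameter, but not for a Laplace, logistic or Cauchy one.

## 6. Concluding Remarks

For parameters of a marginal density, the existence of a consistent estimator under ergodicity is a topological property of the parameter and the model. Smoothness of the density helps when it is quantified, as in a Besov ball, and does not help when it is merely assumed.

Three restrictions remain. The model must be dominated, and the parameter must depend only on the marginal law. Also, the necessity proofs use paths with jumps. The criterion is still sufficient if the paths are known to be continuous, but we have not proved it necessary in that case.

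## 7. Proofs

The Birkhoff topology and the notion of an ergodic sequence depend only on the Borel structure of the state space. Until the end of the proof of Theorem 2, we therefore identify $\mathbb R^d$ with $\Omega=\{0,1\}^{\mathbb N}$ by a Borel isomorphism. We also replace $\lambda$ by an equivalent probability measure.

Let $\mathcal A_m$ be the partition of $\Omega$ by the first $m$ digits. The sets
$$V(\mu,m,r)=\{\nu\in\mathcal P:\ |\nu(A)-\mu(A)|<r\text{ for all }A\in\mathcal A_m\}$$
define a compact metrizable topology, which we call *coarse*. They are Birkhoff open. We often use the fact that $\nu'\le(1+r)\nu$ implies $|\nu'(A)-\nu(A)|\le r$ for all $A$, when $\nu,\nu'\in\mathcal P$.

For $\mu\in\mathcal D$ and $B\subset\mathcal D$, define
$$c_\mu(B)=\sup\Big\{\sum_lt_l:\ t_l\ge0,\ \nu_l\in B,\ \sum_lt_l\nu_l\le\mu\Big\},$$
where the sums are finite. A set $W\subset\mathcal D$ is *thick at* $\mu$ if
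$$c_\mu\big((V\cap\mathcal D)\setminus W\big)\le1/4$$
for some coarse neighborhood $V$ of $\mu$. The same then holds for every smaller $V$.

Every Birkhoff neighborhood of $\mu$ in $\mathcal D$ is thick at $\mu$. To see this, take a set (1). Choose functions $s_j$, constant on the cells of some $\mathcal A_m$, such that $g=(3/\eta)\sum_j|g_j-s_j|$ has $\mu(g)\le1/4$. Let $V$ be defined by $|\nu(s_j)-\mu(s_j)|<\eta/3$ for all $j$. Every $\nu\in V$ outside (1) satisfies $\nu(g)\ge1$. For such $\nu_l$, the inequality $\sum t_l\nu_l\le\mu$ gives $\sum t_l\le\mu(g)\le1/4$.

Lemmas 1 and 2 lead back from thick sets to neighborhoods. Lemmas 3–5 are used to obtain thick sets from an estimator.

Say that $\nu$ is *stably in* $B$ if, for some $r>0$, every probability measure $\nu'\le(1+r)\nu$ belongs to $B$.

**Lemma 1.** *For $\mu\in\mathcal D$ and $B\subset\mathcal D$ there is a Borel function $g:\Omega\to[0,\infty]$ with $\mu(g)\le c_\mu(B)$ such that $\nu(g)\ge1$ for every $\nu$ stably in $B$.*

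**Proof.** For nonnegative $u\in L_\infty(\mu)$, put
$$p(u)=\sup\Big\{\sum t_l:\ t_l\ge0,\ \nu_l\in B,\ \sum t_l\nu_l\le u\mu\Big\}.$$
This function is concave and positively homogeneous, and $0\le p(u)\le\mu(u)$. It therefore has a supergradient $\gamma\in L_\infty(\mu)^*$ at the interior point $1$ of the positive cone. Homogeneity gives $\gamma(1)=p(1)=c_\mu(B)$, and hence $\gamma(u)\ge p(u)\ge0$ for $u\ge0$.

By the Yosida–Hewitt theorem [20], $\gamma(u)=\mu(gu)+\gamma_s(u)$, where $g\ge0$, $\gamma_s\ge0$, and $\gamma_s(\mathbb 1_{\Omega_k})=0$ for some sets with $\mu(\Omega_k)\to1$. In particular $\mu(g)\le c_\mu(B)$. Set $g=\infty$ where $d\mu/d\lambda=0$.

Let $\nu$ be stably in $B$. If $\nu$ is not absolutely continuous with respect to $\mu$, then $\nu(g)=\infty$. Otherwise put $v=d\nu/d\mu$ and $u_k=v\,\mathbb 1_{\Omega_k\cap\{v\le k\}}$. Then $\mu(u_k)\to1$, so $u_k\mu/\mu(u_k)\in B$ for large $k$. Hence
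$$\nu(g)\ge\mu(gu_k)=\gamma(u_k)\ge p(u_k)\ge\mu(u_k)\to1.\qquad\square$$

**Lemma 2.** *For any $W\subset\mathcal D$ there are measurable Birkhoff open sets $G_k\subset\mathcal P$, $k\ge2$, such that:*

*(i) if $\mathcal D\setminus W$ is thick at $\mu'$, then $\mu'\in G_k$ for every $k$;*

*(ii) if $W$ is thick at $\mu$, then $\mathcal P\setminus G_k$ is a Birkhoff neighborhood of $\mu$ for large $k$.*

**Proof.** Fix $k$, and let $\mathcal D\setminus W$ be thick at $\mu'$. Choose $m$ and $r\le1/k$ with
$$c_{\mu'}\big(W\cap V(\mu',m,2r)\big)\le1/4 .$$
Let $g'$ be given by Lemma 1 for this set, and put
$$N(\mu')=\{\nu\in V(\mu',m,r):\ \nu(g'\wedge r^{-1})<1/2\}.$$
This set contains $\mu'$. We claim that
$$\text{every }\nu\in N(\mu')\cap\mathcal D\text{ admits }\nu'\in\mathcal D\setminus W\text{ with }\nu'\le(1+1/k)\nu.\tag{4}$$

Indeed, $\nu(g'>1/r)<r/2$. The conditional law $\tilde\nu=\nu(\,\cdot\mid g'\le1/r)$ thus satisfies $\tilde\nu\le\nu/(1-r/2)$ and $\tilde\nu(g')<1$. By Lemma 1, it is not stably in $W\cap V(\mu',m,2r)$. Since $1/(1-r/2)<1+r$, some probability measure $\nu'\le(1+r)\nu$ lies outside that set. But $\nu'\in V(\mu',m,2r)$, so $\nu'\notin W$. This proves (4).

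The sets $N(\mu')$ are open in total variation, and $\mathcal D$ is separable for that distance. Countably many of them, $N_1,N_2,\dots$, therefore cover all such points $\mu'$. Their union $G_k$ is measurable, is Birkhoff open, and satisfies (i).

Now let $W$ be thick at $\mu$, with coarse neighborhood $V(\mu,m,2r)$, and take $k\ge1/r$. Put $V=V(\mu,m,r)$ and $B=G_k\cap V\cap\mathcal D$. By (4), each $\nu\in B$ satisfies $\nu\ge\nu'/2$ for some density $\nu'\in V(\mu,m,2r)\setminus W$. Hence $c_\mu(B)\le1/2$.

The set $B$ is open in $\mathcal D$ for total variation, so each of its points is stably in it. Lemma 1 gives $g$ with $\mu(g)\le1/2$ such that
$$U=\{\nu\in V:\ \nu(g)<1\}$$
has no density in common with $G_k$.

It remains to exclude singular measures. Each $U\cap N_j$ is defined by strict inequalities on the integrals of finitely many nonnegative functions. For each integer $i\ge1$, partition $\Omega$ according to the integer parts of $i$ times these functions, allowing the value $\infty$. Let $Z$ be the union of all $\lambda$-null cells, over all $i$ and $j$. Then $\lambda(Z)=0$.

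Suppose that $\nu\in U\cap N_j$ and $\nu(Z)=0$. Redistributing the mass of each cell proportionally to $\lambda$ produces a density, and changes each integral by at most $1/i$. For large $i$ this density lies in $U\cap N_j$, which is impossible. Thus $\{\nu\in V:\nu(g+\infty\cdot\mathbb 1_Z)<1\}$ is a Birkhoff neighborhood of $\mu$ disjoint from $G_k$. $\square$

An estimator is only measurable, so its distribution need not depend continuously on the law of the process. The next two lemmas restore continuity on a large convex set of laws.

A *rectangle* in $\Omega^n$ is a product of Borel sets. A set is *ample* if it is a countable union of rectangles and meets every rectangle of positive $\lambda^n$-measure in a set of positive measure. Finite intersections of ample sets are ample. So is the product of an ample set with a power of $\Omega$.

**Lemma 3.** *For every Borel set $E\subset\Omega^n$ there are countable unions of rectangles $E^+,E^-$ and a countable intersection $R$ of ample sets such that*
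$$E\cap R=E^+\cap R,\qquad R\setminus E=E^-\cap R .$$

**Proof.** The sets with this property include the rectangles and are closed under complements. It suffices to treat a countable union $E=\bigcup_jE_j$ of such sets.

Put $E^+=\bigcup_jE_j^+$. Among the countable unions of rectangles that meet $E^+$ in a null set, let $E^-$ have maximal measure. Then $E^+\cup E^-$ is ample.

If two rectangles have null intersection, then so do their sides in some coordinate. Hence there is a null set $Z\subset\Omega$ with $E^+\cap E^-\cap(\Omega\setminus Z)^n=\emptyset$. Take
$$R=(\Omega\setminus Z)^n\cap(E^+\cup E^-)\cap\bigcap_jR_j.\qquad\square$$

Let $\mathcal S$ be the compact metrizable space of laws of stationary sequences $(\xi_i)_{i\in\mathbb Z}$ in $\Omega$, with the weak topology. Let $\mathcal S_\nu$ be the closed subset with marginal $\nu$, and let $\mathcal O$ be a countable base of convex open subsets of $\mathcal S$. For $E\subset\Omega^n$, we write $Q(E)$ for $Q((\xi_1,\dots,\xi_n)\in E)$. We write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on $\mathbb N$. It is linear on bounded sequences.

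**Lemma 4.** *Fix a countable collection of Borel subsets of finite powers of $\Omega$. There is a convex set $\mathcal R\subset\mathcal S$ with the following properties for every $\nu\in\mathcal D$.*

*(i) The set $\mathcal R_\nu=\mathcal R\cap\mathcal S_\nu$ is dense in $\mathcal S_\nu$.*

*(ii) Let $(E_n)$ be a sequence from the collection with $\liminf_nQ(E_n)>a$ for every ergodic $Q\in\mathcal S_\nu$. Then every open set that meets $\mathcal S_\nu$ contains some $O\in\mathcal O$ that meets $\mathcal S_\nu$ and satisfies*
$$\operatorname{Lim}Q(E_n)\ge a\qquad\text{for all }Q\in O\cap\mathcal R_\nu .$$

**Proof.** Let $\mathcal R$ consist of the laws that give probability one to all the sets $R$ associated with the collection by Lemma 3. This set is convex.

The probability of a rectangle is continuous on $\mathcal S_\nu$. Indeed, approximating its sides in $\nu$-measure by clopen sets approximates this probability uniformly. The probability of a countable union of rectangles is therefore lower semicontinuous. Applied to $E^+$ and $E^-$, this shows that $Q\mapsto Q(E)$ is continuous on $\mathcal R_\nu$ for every $E$ in the collection.

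Next, any $m$ elements of $\mathcal D$ have a coupling carried by a given ample set $H\subset\Omega^m$. To prove this, suppose that a partial coupling leaves nonzero remainders $r_1,\dots,r_m$ of the marginals. The rectangle $\prod_i\{dr_i/d\lambda>0\}$ contains a rectangle $\prod_iB_i\subset H$ of positive measure. A small multiple of $\bigotimes_ir_i(\,\cdot\mid B_i)$ can then be added. Now add partial couplings carried by $H$ successively, each with at least half the supremum of the masses that could be added. These masses tend to zero, so the preceding argument shows that no remainder survives.

Fix $Q\in\mathcal S_\nu$ and an ample set $H\subset\Omega^n$. For $m\ge n$, let $H_m\subset\Omega^m$ be the ample set on which every window of length $n$ lies in $H$. Generate a block of length $m$ as follows. Draw the $\mathcal A_m$-cells $A_1,\dots,A_m$ of $\xi_1,\dots,\xi_m$ according to $Q$. Then draw the points from a coupling of the laws $\nu(\,\cdot\mid A_i)$ carried by $H_m$.

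Concatenating independent blocks, with a uniform phase, gives an ergodic law $Q^m\in\mathcal S_\nu$. We have $Q^m\to Q$ and $Q^m(H)\ge1-n/m$.

It follows that each set $\{Q:Q(H)>1-\eta\}$ is open and dense in $\mathcal S_\nu$, so $\mathcal R_\nu$ is a dense $G_\delta$. This proves (i). The ergodic laws are dense too. They form a $G_\delta$, being the extreme points of $\mathcal S$. Thus the ergodic members of $\mathcal R_\nu$ form a dense $G_\delta$ subset $\mathcal Y$ of $\mathcal S_\nu$.

Under the hypothesis of (ii), $\mathcal Y$ is the union of the relatively closed sets
$$F_N=\{Q\in\mathcal Y:\ Q(E_n)\ge a\text{ for all }n\ge N\}.$$
By Baire's theorem, the given open set contains some $O\in\mathcal O$ with $\emptyset\ne O\cap\mathcal Y\subset F_N$ for some $N$. Density and continuity extend these inequalities to $O\cap\mathcal R_\nu$. $\square$

**Lemma 5.** *If an open set $O\subset\mathcal S$ meets $\mathcal S_\mu$, then it meets $\mathcal S_\nu$ for all $\nu$ in a coarse neighborhood of $\mu$.*

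**Proof.** Take $Q\in O\cap\mathcal S_\mu$. For some $m$ and $r\in(0,1)$, the set $O$ contains every law under which the $\mathcal A_m$-cells of $\xi_1,\dots,\xi_m$ have a distribution within total variation distance $r$ of their distribution under $Q$.

Suppose that $\nu(A)>(1-r)\mu(A)$ for all $A\in\mathcal A_m$ with $\mu(A)>0$. Draw the whole sequence of cells $A_i$ according to $Q$, and then the points independently from the laws $\nu(\,\cdot\mid A_i)$. The resulting law $Q'$ has a marginal $\nu'$ with $(1-r)\nu'\le\nu$. Let $Q''$ be the independent law with marginal $(\nu-(1-r)\nu')/r$. Then $(1-r)Q'+rQ''\in O\cap\mathcal S_\nu$. $\square$

**Proof of Theorem 1.** Clearly (b) implies (a). We show that each of (a), (c) and (d) implies the following statement, and that it implies (b), (c) and (d).

> $(\star)$ There is a countable family of subsets of $\mathcal D$ such that, for every $\mu\in\mathcal F$ and $\varepsilon>0$, some member $W$ is thick at $\mu$ while $\mathcal D\setminus W$ is thick at every $\mu'\in\mathcal F$ with $\rho(\Phi(\mu'),\Phi(\mu))>\varepsilon$.

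Let $\mathcal B$ be a countable base of open balls of $\Theta$. Since Birkhoff neighborhoods are thick, (d) gives $(\star)$ directly. Under (c), the preimages of the balls $b\in\mathcal B$ under the extension give $(\star)$.

*Step 1: reduction of (a) to sequences.* Let $\xi$ be a stationary ergodic sequence and $(N_t)$ an independent Poisson process of rate one. The process $X_t=\xi_{1+N_t}$ is stationary and càdlàg. The Poisson laws are asymptotically translation invariant as $t\to\infty$, so the mean ergodic theorem shows that $X$ is mixing in the sense of ergodic theory. In particular it satisfies (A.3).

Given $(\xi_1,\dots,\xi_n)=x$, let $p_{n,b}(x)$ be the probability that $N_{n/2}<n$ and $\hat\Phi_{n/2}\in b$. Put $E_{n,b}=\{p_{n,b}>1/2\}$. These Borel sets have two properties:

- if $b\cap b'=\emptyset$, then $E_{n,b}\cap E_{n,b'}=\emptyset$;
- if $\mu\in\mathcal F$ and $\Phi(\mu)\in b$, then $Q(E_{n,b})\to1$ for every ergodic $Q\in\mathcal S_\mu$.

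In discrete time, take $E_{n,b}=\{\hat\Phi_n\in b\}$.

*Step 2: (a) implies $(\star)$.* Apply Lemma 4 to these sets, and write $\ell(Q,b)=\operatorname{Lim}Q(E_{n,b})$. For $O\in\mathcal O$ and $b\in\mathcal B$, put
$$W(O,b)=\{\nu\in\mathcal D:\ \ell(Q,b)>1/2\text{ for all }Q\in O\cap\mathcal R_\nu\}.$$
Call $(O,b)$ *good for* $\mu$ if $O$ meets $\mathcal S_\mu$ and $\ell(\cdot,b)\ge9/10$ on $O\cap\mathcal R_\mu$.

We claim that $W(O,b)$ is then thick at $\mu$. By Lemmas 4(i) and 5, there is $V=V(\mu,m,r)$ such that $O$ meets $\mathcal R_\nu$ for every $\nu\in V\cap\mathcal D$. If the claim fails, there are densities $\nu_l\in V\setminus W(O,b)$ and weights with
$$\sum t_l=\tfrac14,\qquad\sum t_l\nu_l\le\mu .$$
Choose $Q_l\in O\cap\mathcal R_{\nu_l}$ with $\ell(Q_l,b)\le1/2$. The density $\nu_0=\frac43(\mu-\sum t_l\nu_l)$ lies in $V$, because $\nu_0-\mu=\frac43\sum t_l(\mu-\nu_l)$. Choose $Q_0\in O\cap\mathcal R_{\nu_0}$. By convexity,
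$$Q=\tfrac34Q_0+\sum t_lQ_l\in O\cap\mathcal R_\mu .$$
But $\ell(Q,b)\le3/4+1/8<9/10$, a contradiction.

Our countable family consists of the sets $W(O,b)\cap K$, where $K$ runs through the closures of a countable base of the coarse topology. Given $\mu\in\mathcal F$ and $\varepsilon>0$, take $b\ni\Phi(\mu)$ of diameter less than $\varepsilon$. Lemma 4(ii) gives $O$ such that $(O,b)$ is good for $\mu$. Take $K\subset V$ with $\mu$ in its coarse interior. Then $W=W(O,b)\cap K$ is thick at $\mu$.

Let $\mu'\in\mathcal F$ satisfy $\rho(\Phi(\mu'),\Phi(\mu))>\varepsilon$. If $\mu'\notin K$, then $W$ misses a coarse neighborhood of $\mu'$, so its complement is thick there.

If $\mu'\in K$, then $O$ meets $\mathcal S_{\mu'}$. Choose $b'\ni\Phi(\mu')$ disjoint from $b$, and $O'\subset O$ such that $(O',b')$ is good for $\mu'$. Every density $\nu$ coarsely close to $\mu'$ has a law $Q\in O'\cap\mathcal R_\nu$. If also $\nu\in W(O',b')$, then $\ell(Q,b')>1/2$. Hence $\ell(Q,b)<1/2$ and $\nu\notin W$. Since $W(O',b')$ is thick at $\mu'$, so is $\mathcal D\setminus W$. This proves $(\star)$.

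*Step 3: $(\star)$ implies (b), (c) and (d).* Apply Lemma 2 to each member of the family, and enumerate the sets $\mathcal P\setminus G_k$ so obtained as $C_1,C_2,\dots$. They are measurable and Birkhoff closed. For each $\mu\in\mathcal F$ and $\varepsilon>0$, some $C_i$ is a neighborhood of $\mu$ with $\operatorname{diam}\Phi(C_i\cap\mathcal F)\le2\varepsilon$. This gives (d).

Discard the $C_i$ that miss $\mathcal F$, and choose $y_i\in\Phi(C_i\cap\mathcal F)$. For $k\ge1$, define $\Phi_k(\nu)=y_i$, where $i$ is the first index such that
$$\nu\in C_i\quad\text{and}\quad\operatorname{diam}\Phi(C_i\cap\mathcal F)\le2^{-k}.$$
If there is no such index, use a fixed default value. The map $\Phi_k$ is measurable.

Fix $\mu\in\mathcal F$. Choose a neighborhood $C_i$ of $\mu$ satisfying this diameter bound, and remove from it those $C_j$, $j<i$, that do not contain $\mu$. The result is a neighborhood $U_k$ of $\mu$. For $\nu\in U_k$, the selected set contains $\mu$. Therefore
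$$\rho(\Phi_k(\nu),\Phi(\mu))\le2^{-k},\qquad\nu\in U_k .$$

Define $\tilde\Phi(\nu)=\Phi_k(\nu)$ for the first $k$ with $\rho(\Phi_k(\nu),\Phi_{k+1}(\nu))>2^{1-k}$. If there is none, put $\tilde\Phi(\nu)=\lim_k\Phi_k(\nu)$, which exists by completeness. This map is measurable. On $U_1\cap\dots\cap U_k$ the stopping index is at least $k$, so
$$\rho(\tilde\Phi(\nu),\Phi(\mu))\le2^{-k}+\sum_{j\ge k}2^{1-j}=5\cdot2^{-k}.$$
Thus $\tilde\Phi$ extends $\Phi$ and is Birkhoff continuous at every point of $\mathcal F$, which gives (c). By Birkhoff's theorem, almost surely $\mu_T$ eventually remains in each $U_k$. This gives (b). $\square$

**Proof of Theorem 2.** Under any marginal $\nu$, Birkhoff's theorem gives $\mu_T(g_j)\to\nu(g_j)\in[0,\infty]$ almost surely. So (b) implies the last assertion, and hence (a).

Assume (a). In the setting of Step 1, let $p_n(x)$ be the conditional probability that $N_{n/2}<n$ and the test rejects at time $n/2$. Choose $a\in(\alpha,1)$ and $\alpha'\in(\alpha/a,1)$, and put $E_n=\{p_n>a\}$. For ergodic $Q$, we have $\limsup Q(E_n)<\alpha'$ if the marginal is $\mu$, and $Q(E_n)\to1$ if it is in $B$. In discrete time, take the rejection regions as $E_n$.

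Apply Lemma 4 to the $E_n$ and their complements, and write $\ell(Q)=\operatorname{Lim}Q(E_n)$. There is $O\in\mathcal O$ meeting $\mathcal S_\mu$ with $\ell\le\alpha'$ on $O\cap\mathcal R_\mu$. Let $V(\mu,m,r)$ be given by Lemma 5. Choose $t\in(0,1)$ with $t^2>\alpha'$, put $V=V(\mu,m,(1-t)r)$, and define
$$B^*=\{\nu\in V\cap\mathcal D:\ \ell(Q)\ge t\text{ for some }Q\in O\cap\mathcal R_\nu\}.$$

Then $c_\mu(B^*)\le t$. Otherwise there are $\nu_l\in B^*$ with $\sum t_l=t$ and $\sum t_l\nu_l\le\mu$. The normalized remainder lies in $V(\mu,m,r)$. Mixing laws as in Step 2 gives $Q\in O\cap\mathcal R_\mu$ with $\ell(Q)\ge t^2>\alpha'$, a contradiction.

We next show that each $\mu'\in B\cap V$ is stably in $B^*$. Lemma 4 gives an open set $O'\subset O$, meeting $\mathcal S_{\mu'}$, with $\ell\ge(1+t)/2$ on $O'\cap\mathcal R_{\mu'}$. Choose an open set $O''$ meeting $\mathcal S_{\mu'}$ whose closure lies in $O'$. By compactness, $(1-\eta)Q+\eta Q'\in O'$ for all $Q\in O''$ and $Q'\in\mathcal S$, once $\eta$ is small.

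For small $\eta\le(1-t)/2$, every probability measure $\nu$ with $(1-\eta)\nu\le\mu'$ lies in $V$. By Lemmas 4(i) and 5, it also has a law $Q\in O''\cap\mathcal R_\nu$. Take $Q'\in\mathcal R$ with marginal $(\mu'-(1-\eta)\nu)/\eta$. Their mixture lies in $O'\cap\mathcal R_{\mu'}$, so
$$(1-\eta)\ell(Q)+\eta\ge(1+t)/2 .$$
Hence $\ell(Q)\ge t$ and $\nu\in B^*$, as required.

Lemma 1 now gives $g$ with $\mu(g)\le t<1$ and $\mu'(g)\ge1$ for all $\mu'\in B\cap V$. The Birkhoff neighborhood $\{\nu\in V:\nu(g)<1\}$ of $\mu$ misses $B$. $\square$

From now on, $\mathbb R^d$ has its usual topology.

**Proof of Corollary 1.** Necessity in (i) follows from Theorem 1(c). If $\Phi$ is weakly continuous, the closures of a countable base of the weak topology satisfy (d). For (ii), choose one closed neighborhood for each $\mu\in\mathcal F$ and each rational $\varepsilon>0$. Part (iii) follows from (i) and (2). $\square$

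**Proof of Corollary 2.** If both conditions hold, (B.1) shows that the derivatives form a relatively compact set in $L_r(D)$. Along a weakly convergent sequence in $\mathcal F_M$, convergence in the sense of distributions identifies every limit point. The parameter is thus weakly continuous, and Corollary 1 applies.

For the converse, we show that it is not Birkhoff continuous at $f_0$. Translate $D$ so that its center is $0$. Let $\psi\ge0$ be even, smooth, nonzero and supported in $D$.

Suppose first that $M=\infty$ or $s\le|\beta|$. For a small fixed $\varepsilon>0$, (B.2) shows that
$$f_k(x)=f_0(x)+\varepsilon k^{-|\beta|}\psi(x)\sin(k\,\mathbf e\cdot x)$$
belongs to $\mathcal F_M$, and $f_k\le2f_0$. By (2), $f_k\to f_0$ in the Birkhoff topology. But $\|\partial^\beta(f_k-f_0)\|_{L_r(D)}$ does not tend to zero.

In the remaining case, $r>p$ and $s-|\beta|\le d(1/p-1/r)$. Fix a neighborhood (1) of $f_0$. Its functions $g_j$ are Lebesgue integrable on $D$, so they have a common Lebesgue point $z$ in the interior of $D$. Put
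$$v_h=\varepsilon h^{|\beta|-d/r}\psi\big((\cdot-z)/h\big),\qquad m_h=\int v_h,\qquad f_h=(1-m_h)f_0+v_h .$$
By (B.2), $f_h\in\mathcal F_M$ for a small $\varepsilon$ that does not depend on $h\le1$ or $z$. Since $r>1$, we have $m_h\to0$. Also $\int g_jv_h=O(m_h)$. Thus $f_h$ enters the given neighborhood, while
$$\|\partial^\beta(f_h-f_0)\|_{L_r(D)}\to\varepsilon\|\partial^\beta\psi\|_r>0.\qquad\square$$

**Proof of Proposition 1.** Necessity is clear. If the norm is estimable, Theorem 1 provides a strongly consistent $\hat N\ge0$. Almost surely $\hat a_j\to a_j$ for all $j$. Since $a_j^2\le\|\partial^\beta f\|_2^2-\sum_{i<j}a_i^2$, induction gives $\hat b_j\to a_j$. Moreover,
$$\sum_j\hat b_j^2\le\hat N^2\to\sum_ja_j^2 .$$
Coordinatewise convergence together with this bound gives convergence in $\ell_2$. $\square$

**Proof of Theorem 3.** Fix a density $f\in C_c^\infty$ that is positive near $x$ and on $D$. Since $|\beta|\ge1$, we can choose rapidly oscillating $\psi_k\in C_c^\infty$ with
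$$\int\psi_k=0,\qquad|\psi_k|\le f,\qquad|\partial^\beta\psi_k(x)|\ge4^k,\qquad\|\partial^\beta\psi_k\|_{L_2(D)}\ge4^k .$$
Define densities and weights by
$$\varphi_1=f,\quad\varphi_{2k}=f+\psi_k,\quad\varphi_{2k+1}=f-\psi_k,\qquad w_1=1,\quad w_{2k}=w_{2k+1}=2^{-k}.$$
Let $\sigma_1=1$. The numbers $0<\sigma_l\le(1+\|\varphi_l\|_{C^l})^{-1}$, $l\ge2$, will be chosen below.

Let $(L_n)$ be the stationary Markov chain that, from state $l$, draws a new state with probability $\sigma_l$ and otherwise stays. The new state has law $\kappa_j\propto w_j\sigma_j$. The stationary law is $\pi_l\propto w_l$.

Divide time into intervals by an independent stationary renewal process with gaps uniform on $[1/2,1]$. The interval containing $0$ has index $0$. Cut interval $n$ into $L_n$ equal pieces, and give $X$ independent values of density $\varphi_{L_n}$ on these pieces. Let $X^{(k)}$ be constructed in the same way from the states $1,\dots,2k$ alone. The marginal density of $X$ is $f$, and that of $X^{(k)}$ is
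$$f+2^{-k}\psi_k\Big/\sum_{l\le2k}w_l,\qquad\text{where }\sum_{l\le2k}w_l\le3.\tag{5}$$

We check that $X\in\mathcal E$; the same argument applies to $X^{(k)}$. Visits to state $1$ are regeneration times, and the cycle length is absolutely continuous with finite mean. Given the past, the future after time $t$ therefore converges in total variation to the stationary law [21, Chapter VI]. So $X$ is absolutely regular, and hence ergodic.

Let $L(t)$ be the state at time $t$. No piece is longer than one, so
$$f_t=\sum_lp_l(t)\varphi_l,\qquad p_l(t)=\mathbb P\big(L(t)=l\mid X_u,\ 0\le u<t-1\big).$$
For $t\le1$ this is $f$. For $t>1$, put $u_0=\min(t-1,1/2)$. On the observed event that $X$ has at most $K$ jumps in $[0,u_0)$, almost surely $\min(L_0,L_1)\le2(K+1)/u_0$.

Starting from state $l$, the expectation of $\|\varphi_L\|_{C^j}$ after $n$ steps is at most
$$\|\varphi_l\|_{C^j}+n\sum_i\kappa_i\|\varphi_i\|_{C^j}<\infty .$$
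Time $t$ lies in an interval with index between $1$ and $2t+1$. Thus $\|\varphi_{L(t)}\|_{C^j}$ is integrable on each of the observed events above. It follows that the series for $f_t$ converges almost surely in every $C^j$.

Maker's theorem [22] says that Birkhoff's theorem remains valid when the integrand is replaced by a bounded family converging almost surely to it. By martingale convergence it applies here, and gives $T^{-1}\int_0^Tp_l(t)\,dt\to\pi_l$ almost surely. Scheffé's lemma and the bound $\varphi_l\le2f$ yield the uniform convergence required in $\mathcal E$. By boundedness it also holds in $L^2$.

Now suppose that an estimator is consistent on $\mathcal E$. Having chosen $\sigma_1,\dots,\sigma_{2k}$, take $T_k\ge k$ such that, under $X^{(k)}$, its error at time $T_k$ is at most $1$ with probability at least $3/4$. Require all later $\sigma_l$ to be at most $1/T_k$.

At most $2T_k+1$ transitions occur by time $T_k$. The total variation distance between the laws of $X$ and $X^{(k)}$ on $[0,T_k]$ is therefore at most
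$$\sum_{l>2k}w_l\big(1+(2T_k+1)\sigma_l\big)\le4\sum_{l>2k}w_l\longrightarrow0 .$$
By (5), the error under $X$ at time $T_k$ is at least $2^k/3-1$ with probability at least $1/2$, for all large $k$. This contradicts consistency. $\square$

**Proof of Corollary 3.** Reject $\mu$ when $\rho(\hat\Phi_T,\Phi(\mu))>\hat r_T$. This test is consistent against $\{\nu\in\mathcal F:\Phi(\nu)\ne\Phi(\mu)\}$. If the infimum were positive, its asymptotic level would be less than one, contrary to Theorem 2. For the last assertion, take $\hat r_T=\sqrt{r_T}$. $\square$

**Proof of Corollary 4.** (i) In a uniformly equicontinuous class, weak convergence implies uniform convergence, as one sees by convolving with a Lipschitz kernel. Each density in the class vanishes at infinity, so its unique maximizer is continuous under uniform convergence. Apply Corollary 1(i).

(ii) Fix $f$ in the class, and a point $z$ other than its mode with $f(z)>0$. Let $\psi\ge0$ in $C_c^\infty$ have a unique nondegenerate maximum $\psi(0)=2\|f\|_\infty$. Put
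$$f_h=\Big(1-h^d\int\psi\Big)f+\psi\big((\cdot-z)/h\big).$$
For small $h$, this density is in the class, and its mode tends to $z$. By (2), $f_h\to f$ in the Birkhoff topology. Apply Corollary 1(i).

(iii) Let $\theta$ be the true parameter. Almost surely, $\mu_T\to\gamma_\theta$ weakly and $\mu_T(g(\cdot-\theta))\to\gamma_0(g)$. Hence $\theta\in I_T$ eventually. Suppose that $\theta_k\in I_{T_k}$ with $T_k\to\infty$. If $\theta_k\to\theta'\ne\theta$, Fatou's lemma for weakly convergent measures gives
$$\liminf_k\mu_{T_k}\big(g(\cdot-\theta_k)\big)\ge\gamma_{\theta-\theta'}(g)=\infty .$$
The same conclusion holds if $|\theta_k|\to\infty$, because $g$ tends to infinity. Both contradict $\theta_k\in I_{T_k}$, so $I_T$ shrinks to $\theta$.

(iv) If $\log f$ is Lipschitz, then $f(\cdot-\theta)\le Cf$ for $|\theta|\le1$. By (2), $f(\cdot-\theta)\to f$ in the Birkhoff topology as $\theta\to0$. The same holds at every shift of $f$, so Corollary 3 applies. $\square$
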